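# Approximating the Storage Allocation Problem Below Factor 2 in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** In the storage allocation problem (SAP) we are given a path with edge capacities and weighted rectangles whose horizontal positions are prescribed. We must choose a heaviest subset and place it, without overlaps, under the capacity profile. Bar-Yehuda, Beder and Rawitz gave a $(9+\varepsilon)$-approximation algorithm, and Mömke and Wiese improved the ratio to $2+\varepsilon$. Ratios below 2 were known only for uniform capacities, with resource augmentation, or in quasi-polynomial time for quasi-polynomially bounded capacities. We give a deterministic polynomial time $(2-\varepsilon_0)$-approximation algorithm for arbitrary capacities and weights, where $\varepsilon_0>0$ is an absolute constant. The constant is extremely small, and we do not compute it.

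**Keywords** Approximation algorithms · Storage allocation · Rectangle packing · Dynamic programming

## 1 Introduction

An instance of the STORAGE ALLOCATION PROBLEM (SAP) has a path with $m$ edges, a capacity $c_e$ for each edge $e$, and a set $J$ of $n$ tasks. Task $j$ has an interval $I_j$ of edges, a demand $d_j$ and a weight $w_j\ge0$. Capacities and demands are positive integers written in binary. A *packing* is a set $S\subseteq J$ with heights $h(j)\ge0$ such that

1. $h(j)+d_j\le c_e$ for all $j\in S$ and $e\in I_j$, and
2. the rectangles $I_j\times[h(j),h(j)+d_j)$ are pairwise disjoint.

The objective is to maximize $w(S)$. The problem models requests for a contiguous block of memory or spectrum during a fixed period. Asking only that the demands on each edge sum to at most its capacity gives the UNSPLITTABLE FLOW PROBLEM ON PATHS (UFPP).

The *bottleneck* of $j$ is $b(j)=\min_{e\in I_j}c_e$, and an edge attaining it is a *bottleneck edge*. We assume $d_j\le b(j)$. A task is *$\delta$-large* if $d_j>\delta b(j)$, and *$\delta$-small* otherwise.

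### 1.1 Related Work

For uniform capacities, Bar-Noy et al. [3] obtained ratio 7, and Bar-Yehuda et al. [4] obtained a randomized ratio of $2+\varepsilon$. The first constant ratio for arbitrary capacities was $9+\varepsilon$, due to Bar-Yehuda, Beder and Rawitz [5], who built on the UFPP algorithm of Bonsma et al. [6]. Mömke and Wiese [13] reached $2+\varepsilon$ by solving the small and the large tasks separately, each almost optimally.

The closest work is a later paper of Mömke and Wiese [14]. It gives ratio $63/32+\varepsilon$ in polynomial time for uniform capacities, and ratio $1.997+\varepsilon$ in quasi-polynomial time for quasi-polynomially bounded capacities. When capacities may be exceeded slightly, it gives ratio $3/2+\varepsilon$ in polynomial time and $1+\varepsilon$ in quasi-polynomial time. To our knowledge, $2+\varepsilon$ has remained the best polynomial time ratio for the unrestricted problem. UFPP, in contrast, has a PTAS [12].

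### 1.2 Our Contribution

We show that SAP has a polynomial time approximation ratio strictly below 2. The advance is qualitative: in the restricted settings of [14], the ratios given there are numerically better than ours.

To beat 2 one must combine large and small tasks in one solution. We first show that we can do so unless about half of the optimum consists of *tight* tasks, which nearly fill their bottleneck. In that case, either we already beat 2, or most other tasks of the optimum lie in a set that we can compute and pack in very little space.

The remaining obstacle, essentially the "stair-block" of [14], is a set of small tasks squeezed between the capacity profile and a floor of tight tasks. We compute, without knowing the floor, a list of packings one of which has constant weight above it. A dynamic program then selects the floor.

Several tools have precedents. Shifting over bottleneck classes is used in [5,6,13], and putting small tasks into boxes in [7,14]. The dynamic program of Sect. 6 follows the geometric dynamic program of [1] and the planar decomposition of [10]. The counters in Sect. 7.4 are a discrete form of quantile tracking [15]. The appendix draws on [2,7,12].

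### 1.3 Paper Organization

Section 2 collects notation and known results, and Sect. 3 states our theorems. Section 4 treats packings that have some slack. Section 5 reduces the problem to the tight case, which is solved in Sect. 7 using the dynamic program of Sect. 6. Section 8 concludes. One auxiliary algorithm is deferred to the appendix.

## 2 Preliminaries

We write $\hat h(j)=h(j)+d_j$ for the *top* of $j$. Two tasks *overlap* if they share an edge. The *load* of a set on $e$ is the total demand of its tasks that use $e$. A set *fits in height $B$* if it can be packed under the uniform capacity $B$. Logarithms are binary unless written $\ln$.

**Lemma 1** *The following can be done in polynomial time.*

- (a) [5] *SAP can be approximated within factor 10. In particular, so can the heaviest subset that fits in a given height.*
- (b) [13] *For constants $\delta,\varepsilon>0$, SAP with only $\delta$-large tasks can be approximated within factor $1+\varepsilon$.*
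- (c) [7,11] *A set of load at most $B$ can be packed in height $3B$. If its demands are at most $\mu B$, it can be packed in height $(1+O(\mu^{1/7}))B$.*
- (d) [8] *For each $\varepsilon$ there is $\mu>0$ such that, among tasks of demand at most $\mu B$, the heaviest set of load at most $B$ can be approximated within factor $1+\varepsilon$.*
- (e) [3] *Given weighted jobs with lengths, release times and deadlines, the heaviest set that one machine can process without preemption can be approximated within factor 3.*

**Lemma 2** ([6]) *A packing of $\frac14$-large tasks splits into 8 sets, in each of which the rectangles $I_j\times[b(j)-d_j,b(j))$ are disjoint.*

**Lemma 3** ([9]) *For each $\varepsilon>0$ there is $t$ with the following property. Every planar graph has a random vertex set, containing each vertex with probability at most $\varepsilon$, whose removal leaves no path on $t$ vertices.*

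The result in [9] bounds the treedepth of the remaining graph, which bounds its path lengths.

**Lemma 4** ([10]) *A planar graph with a rooted spanning tree has a tree decomposition in which every bag is a union of three root paths.*

**Observation 5** *A packing that lies below height $qB$, with $q$ an integer and all demands at most $B$, splits into $2q$ sets that each fit in height $B$.*

*Proof* Take the tasks inside each strip $[iB,(i+1)B]$, and the tasks crossing each line $iB$. Tasks crossing the same line do not overlap. □

## 3 Statement of Results

**Theorem 1** *There are an absolute constant $\varepsilon_0>0$ and a deterministic polynomial time $(2-\varepsilon_0)$-approximation algorithm for SAP.*

For the analysis, fix an optimal packing $(S^*,h)$ and scale the weights so that $w(S^*)=2$. A task is *$\lambda$-tight* if $d_j\ge(1-\lambda)b(j)$, and *loose* otherwise. Let $W_\lambda$ be the weight of the $\lambda$-tight tasks of $S^*$.

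**Theorem 2** *For all constants $\lambda,\nu\in(0,\frac12)$ there are $\gamma>0$ and a polynomial time algorithm that returns weight at least $1+\gamma$ whenever $|W_\lambda-1|>\nu$.*

**Theorem 3** *There are constants $\lambda,\nu\in(0,\frac12)$ and $\gamma>0$, and a polynomial time algorithm that returns weight at least $1+\gamma$ whenever $|W_\lambda-1|\le\nu$.*

These are proved in Sects. 5 and 7. Each algorithm computes several packings and returns the heaviest. Random choices occur only in the analysis or are enumerated.

*Proof of Theorem 1* Take $\lambda,\nu$ from Theorem 3 and run both algorithms. With $\gamma$ the smaller of the two margins, the ratio is at most $2/(1+\gamma)$. □

## 4 Elevated Packings

This section shows that packings with a little room below each task can be matched almost exactly. We use the following tool, proved in the appendix.

**Lemma 6** *Fix $\varepsilon>0$. Given an instance with capacities at most $U$, one can compute in polynomial time a packing for the capacities $c_e+\varepsilon U$ whose weight is at least $1-\varepsilon$ times the original optimum.*

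Call a packing *$\rho$-elevated* if every task in it has height at least $\rho d_j$.

**Lemma 7** *For all $\rho,\varepsilon>0$ there are $K=K(\rho,\varepsilon)$ and a polynomial time algorithm with the following guarantee. Let $X$ be any $\rho$-elevated packing, and let $Y$ be any packing in which each task $j$ has top at most $b(j)/K$. Then the algorithm returns weight at least $(1-\varepsilon)w(X\cup Y)$.*

*Proof* Let $q$ be a large integer, $K=20\cdot2^q$, and $B_i=2^{qi+r}$. The algorithm tries all $r\in\{0,\dots,q-1\}$. Remove every task with bottleneck in some $[B_i,2B_i]$, and every task of $X$ whose vertical extent meets some $[B_i/20,2B_i]$. A task is removed for at most $\log(1+1/\rho)+9$ values of $r$. So for large $q$, some $r$ loses at most an $\varepsilon/2$ fraction of the weight.

Class $i$ consists of the tasks with $2B_i<b(j)<B_{i+1}$. Its surviving tasks lie above $2B_i$ in $X$, or below $B_i/20$ in $X$ or $Y$. The low ones have load at most $B_i/10$, so they fit in height $B_i/2$. Lower the high ones by $\frac32B_i$. All surviving tasks of the class are now packed under the capacities $\min(c_e,B_{i+1})-\frac32B_i$.

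Apply Lemma 6 to class $i$ with these capacities, additive violation at most $B_i/2$, and loss at most $\varepsilon/2$. Lift the result by $B_i$. It is feasible and lies in $[B_i,B_{i+1}]$, so the packings of different classes can be united. □

## 5 Loose Tasks

Here we prove Theorem 2. It suffices to do so with $2\nu$ in place of $\nu$. Define

$$\theta=\frac{\nu}{32},\quad s_0=\Big\lceil\log\frac{16}\lambda\Big\rceil,\quad s_1=\Big\lceil\frac{256(18+\log(1/\theta))}{\nu}\Big\rceil,\quad u_0=2^{-s_0-s_1},$$

$$\Gamma=\frac4{\theta u_0},\qquad \gamma_0=\frac{\nu u_0}{4\ln\Gamma},\qquad K=K(u_0/2,\gamma_0/8).$$

Then choose $\gamma$, $\rho$ and $\delta$ in this order, each sufficiently small in terms of all earlier constants. We assume that none of the packings computed in this section has weight $1+\gamma$ or more, and we deduce $|W_\lambda-1|\le2\nu$.

Let $Z$ be the set of $\delta$-small tasks of $S^*$. Split the $\delta$-large tasks into $G$, those with $h(j)<\rho d_j$, and $F$, the others. Lemma 1(b) gives $w(F\cup G)\le1+2\gamma$. Tasks of $Z$ with $h(j)<\rho d_j$ have top at most $2\delta b(j)$, so Lemma 7 gives $w(F\cup Z)\le1+2\gamma$. Hence

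$$w(G)\ge1-2\gamma,\qquad w(Z)\ge1-2\gamma,\qquad W_\lambda\le1+2\gamma.\tag{1}$$

It remains to show that the set $M$ of loose tasks in $G$ has weight less than $\nu$.

### 5.1 Pinned Tasks

For $a\in G$, let $g(a)$ be the minimum of $b(a)$ and the heights of all tasks of $G$ that overlap $a$ and lie above it. Call $a$ *stuck* if $g(a)<2\hat h(a)$.

Call $j\in Z$ *high* if $\hat h(j)\ge b(j)/K$. A high task has $d_j\le\delta K\hat h(j)$. It is *pinned* if it lies above an overlapping stuck task $a$ with $\hat h(a)\ge\hat h(j)/128$.

**Observation 8** *If $a\in G$ lies below $j\in Z$ and $I_a\subseteq I_j$, then $g(a)\ge\hat h(j)$ or $g(a)<\rho\hat h(j)$.*

*Proof* We have $b(a)\ge\hat h(j)$. A task of $G$ that overlaps $a$ also overlaps $j$. It lies above $j$, or it lies below $j$ and has height less than $\rho\hat h(j)$. □

**Lemma 9** *The high tasks that are not pinned have total weight $O(K\gamma)$.*

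*Proof* Raise every $a\in G$ that is not stuck until its top is $g(a)$. Then $G$ is still packed, and each raised task lies within $[g(a)/2,g(a)]$.

Let $j$ be high and not pinned, and consider the heights $[\hat h(j)/128,\hat h(j)/2]$ over $I_j$. Stuck tasks and tasks above $j$ avoid this region. By Observation 8, so do raised tasks with $I_a\subseteq I_j$. On each end edge of $I_j$, all tasks of $G$ below $j$, except the highest, have $g(a)<\rho\hat h(j)$. Thus at most two tasks meet the region, each meeting at most two dyadic ranges $(2^k,2^{k+1})$. The region contains five such ranges, so one of them is free over $I_j$. Assign $j$ to this $k$ and to the maximal interval $I\supseteq I_j$ on which the range is free and under the capacities.

The algorithm creates a *box* for every interval $I$ and every $k$. Its content is a 10-approximate heaviest set that fits in height $2^k$, chosen among the $\delta$-small tasks with $I_j\subseteq I$ and $b(j)\le128K2^k$. A nonempty box acts as a $\delta$-large task with interval $I$ and demand $2^k$. Its weight is that of its content divided by $128K$. We run Lemma 1(b) on the boxes and the $\delta$-large tasks.

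A task $j$ occurs in at most $128K$ chosen boxes, since all of them use its bottleneck edge. So the output yields a packing of at least the same weight.

By Observation 5, the tasks assigned to $(I,k)$ split into 256 sets that fit in height $2^k$. Hence, if the unpinned high tasks weigh $x$, the new instance has a solution of weight $w(G)+\Omega(x/K)$. This is at most $1+2\gamma$, and (1) finishes the proof. □

**Lemma 10** *Let $j$ be high. Consider the pinned tasks that overlap $j$ and have tops in $[\theta u_0\hat h(j)/2,\hat h(j)/4]$. These tops lie in four ranges of the form $[z,2^{14}z]$.*

*Proof* The stuck tasks that pin them have tops in $(\rho\hat h(j),\hat h(j)/4]$, and heights below $\rho\hat h(j)$. So no two of these stuck tasks overlap, and at most one uses each end edge of $I_j$. By Observation 8, none lies inside $I_j$.

Suppose that two of them, $a$ and $a'$, lie entirely to the left of $I_j$ and that $\hat h(a')>128\hat h(a)$. Let them pin $i$ and $i'$, respectively. If $a$ is to the left of $a'$, then $I_i\supseteq I_{a'}$, and the rectangles of $i$ and $a'$ intersect. Otherwise $I_{i'}\supseteq I_a$, and Observation 8 contradicts the fact that $a$ is stuck.

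The right side is symmetric. So the stuck tasks have tops in four ranges of ratio 128, and the claim follows. □

### 5.2 Making Room for Loose Tasks

**Lemma 11** *If $w(M)\ge\nu$, there is a $(u_0/2)$-elevated packing of tasks from $M$ and pinned tasks whose weight exceeds the weight of all pinned tasks by at least $\gamma_0$.*

*Proof* Consider $u=2^{-s}$ with $s_0<s\le s_0+s_1$. Call a pinned task $j$ *blocked* if some overlapping pinned task has its top in $[\theta u\hat h(j)/2,4u\hat h(j)]$. By Lemma 10, $j$ is blocked for at most $4(18+\log(1/\theta))$ values of $s$. Fix $s$ for which the blocked tasks weigh at most $\nu/32$.

Start with the pinned tasks in their optimal positions, and choose $x\in[0,1)$ uniformly. For each $y=\Gamma^{i+x}$, $i\in\mathbb Z$, treat the slab $[y,(1+2u)y]$ as follows.

1. Insert each $a\in M$ with $\hat h(a)\in[y,(1+u)y]$, raised so that its top is $(1+2u)y$.
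2. Delete the pinned tasks that cross a boundary of the slab.
3. Move each pinned task $j$ inside the slab to height $(1+2u)y-\hat h(j)$. Delete it instead if it is blocked or if this height is below $\theta uy$.

We check feasibility. The inserted tasks of one slab do not overlap each other. They respect the capacities because $(1+2u)(1+\rho)(1-\lambda)\le1$. The new space they occupy is inside the slab, which has been emptied.

Step 3 is a reflection, so the moved tasks remain disjoint. If a moved task $j$ overlaps an inserted task $a$ of its slab, then $h(j)\ge\hat h(a)\ge d_a$. The new top of $j$ is $(1+2u)y-h(j)$, which is therefore at most the new height of $a$. Moved tasks land in $[\theta uy,2uy]$, where they meet no unmoved task because they are not blocked.

Everything inserted or moved for one slab lies in $[\theta uy,2y]$, and these ranges are disjoint for different slabs. So we have a packing. It is $(u_0/2)$-elevated, since inserted tasks have height at least $uy$ and moved tasks have height at least $\theta uy$.

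A task of $M$ is inserted with probability at least $u/(2\ln\Gamma)$. A pinned task is deleted with probability at most $(4\delta K+\theta u)/\ln\Gamma$, plus $2u/\ln\Gamma$ if it is blocked. The expected gain is therefore at least

$$\frac u{\ln\Gamma}\Big(\frac\nu2-\frac{8\delta K}{u}-2\theta-\frac\nu{16}\Big)\ge\gamma_0.\qquad\square$$

*Proof of Theorem 2* Suppose $w(M)\ge\nu$. Apply Lemma 7 with the packing of Lemma 11 as $X$, and with the tasks of $Z$ that are not high as $Y$. By (1) and Lemma 9, the result weighs at least $1-O(K\gamma)+\gamma_0-\gamma_0/4>1+\gamma$. This contradicts our assumption. So $w(M)<\nu$, and (1) gives $|W_\lambda-1|\le2\nu$. □

## 6 A Dynamic Program for Open Families

Consider a rectangular grid of cells and a list of weighted *objects*, each occupying a connected set of cells. Some pairs of objects *conflict*, and only objects that share a cell may conflict. A *run* is a sequence of consecutive cells in one row or column. A conflict-free family is *$\kappa$-open* if, from every cell, some walk of at most $\kappa$ runs leaves the grid and meets at most $\kappa$ objects of the family.

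**Lemma 12** *For constant $\kappa$, one can compute a conflict-free family that is at least as heavy as every $\kappa$-open family. The time is polynomial in the numbers of cells and objects.*

*Proof* A *separator* is a union of at most $12\kappa$ runs. A state is a pair $(D,\mathcal F)$, where $D$ is a component of the grid minus a separator and $\mathcal F$ is a set of at most $12\kappa^2$ objects.

At a state we may stop, with value 0. Otherwise we choose a separator $Q$ that meets $D$ and contains all outside neighbors of $D$. We also choose a set $\mathcal F'$ of objects that lie inside $D$ and meet $Q$, such that $\mathcal F\cup\mathcal F'$ is conflict-free and has size at most $12\kappa^2$. We collect $w(\mathcal F')$ and recurse on each component $D'$ of $D\setminus Q$, passing on the members of $\mathcal F\cup\mathcal F'$ that meet $D'$. The initial state is the whole grid with $\mathcal F=\emptyset$. There are polynomially many states and choices, and the output is conflict-free.

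Now fix a $\kappa$-open family. Add an outer vertex adjacent to the boundary cells, and grow a spanning tree from it in $\kappa$ rounds. Each round has one phase for each of the four directions. In a phase, we add every cell from which a run in that direction reaches the existing tree while meeting at most $\kappa$ objects. Its parent is the next vertex of the run. A cell whose walk has $i$ runs is in the tree after round $i$. Each root path has at most $4\kappa$ runs and meets at most $4\kappa^2$ objects.

By Lemma 4, the grid has a tree decomposition whose bags are separators, each meeting at most $12\kappa^2$ objects of the family. If $D$ is a component of the grid minus a bag, then the nearest bag that meets $D$ contains all outside neighbors of $D$. Choose this bag as $Q$, and choose as $\mathcal F'$ the objects of the family inside $D$ that meet it. Since objects are connected, all members of $\mathcal F\cup\mathcal F'$ meet $Q$. These choices collect the whole family. □

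When the objects are rectangles, the columns are the edges of the path, and the rows are cut out by all tops and bottoms. Two rectangles conflict exactly when they share a cell.

## 7 Tight Tasks

We now prove Theorem 3. Let $\xi$ be a small absolute constant, fixed at the end, such that $K=1/\xi$ is an even integer. Let $\eta$ be the largest power of 2 not exceeding $\xi^2/128$, and set $\lambda=\eta/2$. Constants hidden in $O(\xi)$ are absolute.

Let $C$ be the set of tight tasks of $S^*$, and let $A=S^*\setminus C$. For $j\in A$, let $\omega(j)$ be the minimum of $b(j)$ and the heights of the tasks of $C$ that overlap $j$ and lie above it. Note that any two feasible placements of the same tight task intersect.

### 7.1 Cheap Tasks

We first compute a *reference packing*. For $k=0,1,\dots$ in turn, repeat the following $K$ times. Among the unchosen tasks with $b(j)\ge K2^{k+1}$, choose a 10-approximate heaviest set that fits in height $2^k$. Stack these $K$ sets in $[K2^k,K2^{k+1}]$, and put $\tau_j=K2^{k+1}$ for their tasks.

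Let $T$ be the set of chosen tasks, and put $\tau_j=b(j)$ for $j\notin T$. No task of $T$ is tight, and the tasks of $T$ with $\tau_j\le\sigma$ fit in height $\sigma$.

**Lemma 13** *If each set $A_k$ fits in height $2^k$, then $\sum_k w(\{j\in A_k:\tau_j>K2^{k+1}\})\le20\xi$.*

*Proof* The tasks in the $k$th term were available in all $K$ repetitions for $k$. Each set chosen there has at least a tenth of their weight. Now use $w(T)\le2$. □

Call $j\in A$ *cheap* if $\tau_j\le\xi\omega(j)/2$. Cheap tasks belong to $T$.

**Lemma 14** *There are $\gamma\in(0,\xi]$ and a polynomial time algorithm with the following property. If $w(C)\ge1-\gamma$, then either the algorithm returns weight at least $1+\gamma$, or the tasks of $A$ that are not cheap weigh at most $41\xi$.*

*Proof* Call $j\in A$ *thin* if it lies above an overlapping $a\in C$ with $\hat h(a)\ge(1-\eta)\hat h(j)$.

Consider the thin tasks with tops in $(2^k,2^{k+1}]$. The tasks $a$ witnessing their thinness do not overlap each other, and they satisfy $b(a)-\hat h(a)\le\eta2^{k+1}$. Fix an edge $e$. Consider the witness that uses $e$, and the nearest witness on each side of $e$. A thin task using $e$ either has one of these three as a witness, or passes over the whole interval of one of them. In both cases it lies within $\eta2^{k+1}$ above the top of that task. So the load is at most $6\eta2^k$, and these thin tasks fit in height $32\eta2^k$.

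By Lemma 13, all thin tasks except weight $20\xi$ have $\tau_j\le64K\eta\hat h(j)$, and so they are cheap. Grouping all of $A$ by tops, Lemma 13 also gives $\tau_j\le4K\hat h(j)$, except for weight $20\xi$. So suppose that there is a set $N\subseteq A$ of weight at least $\xi$ whose tasks are not thin and satisfy

$$\xi\omega(j)/2<\tau_j\le4K\hat h(j).$$

We show how to exceed weight $1+\gamma$.

*Crates.* Put $D=256K^2/\eta$. A *crate* has an interval $I$ and a size $\sigma$, which is a demand or a power of 2. Its content is a 10-approximate heaviest set that fits in height $\sigma$, chosen among the loose tasks with $I_j\subseteq I$ and $\sigma/D\le\tau_j\le D\sigma$. Its weight is that of its content divided by $D^3$. A crate may be placed under the capacities with top at most $D\sigma$.

Crates containing $j$ lie below $D^2\tau_j$ and have size at least $\tau_j/D$. So at most $D^3$ disjoint crates contain $j$. Any disjoint placement of crates and tight tasks therefore yields a packing of at least the same weight.

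*A good placement.* If tasks with $d_j>\eta\hat h(j)/16$ carry half of $w(N)$, replace each of them by the crate $(I_j,d_j)$ in its position.

Otherwise use the remaining tasks of $N$. Cut every range $[2^k,2^{k+1}]$ into $4/\eta$ equal slabs. Since $j$ is not thin, $C$ avoids the heights $[(1-\eta)\hat h(j),\hat h(j)]$ over $I_j$. These heights contain a slab of size $\sigma\ge\eta\hat h(j)/16$. Assign $j$ to this slab and to the maximal interval around $I_j$ on which the slab avoids $C$ and is under the capacities. Place a crate there. By Observation 5, the tasks assigned to one crate split into $32/\eta$ sets that fit in it.

In both cases, $C$ can be packed together with crates of total weight at least $\Delta=\xi\eta/(640D^3)$.

Each crate of size $\sigma$ comes from a task $j$ with $\omega(j)\le D\sigma$. Go upward from the crate along an edge where $\omega(j)$ is attained. We pass at most $D^2$ crates and then reach either the capacity or a task of $C$, which we call the crate's *parent*. Above a bottleneck edge of a task of $C$ there are at most $D$ crates and no other task of $C$.

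*Discretizing heights.* Join two placed rectangles if they are vertically consecutive on some edge. This graph is planar. Delete a random set as in Lemma 3, with $\varepsilon=\Delta/8$. For a deleted rectangle $p$ of size $\sigma$, let $z(p)$ be the least multiple of $\sigma$ that is at least its height. Then $z(p)$ lies within the vertical extent of $p$, and $z(p)\le D\sigma$.

From bottom to top, move each surviving rectangle to the maximum of 0, the values $z(p)$ of its deleted lower neighbors, and the new tops of its surviving lower neighbors. Rectangles only move down, and their vertical order is preserved. Each new height is 0 or some $z(p)$, plus fewer than $t$ sizes. So the heights come from a computable set of polynomial size.

Finally, delete the crates whose parents were deleted. The expected remaining weight is at least $(1-2\varepsilon)(1-\gamma+\Delta)\ge1+\gamma$, for $\gamma=\Delta/4$.

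The remaining family is $O(D^2)$-open. From any cell, go up to the first rectangle. From a crate, follow the route above to its parent or out of the grid. From a tight task, go sideways to a bottleneck edge and then up. Lemma 12 completes the proof. □

From now on we assume that $|w(C)-1|\le\gamma$, that $w(T)\le1+\gamma$, and that the second alternative of Lemma 14 holds. If either of the last two assumptions fails, we already have the required packing.

### 7.2 Levels and Gutters

For $s\in\{\frac12,\frac12+\xi,\dots,1-\xi\}$, put $y_{-1}=0$ and $y_k=s2^k$ for $k\ge0$. The *level* $\mathrm{lev}(x)$ is the $k$ with $y_k\le x<y_{k+1}$. Write $\ell(j)=\mathrm{lev}(b(j))$. The level of an edge is that of its capacity. For $k\ge0$, *gutter $k$* is the height range $[(1-\xi)y_k,y_k]$.

Discard every task whose bottleneck lies in some $[(1-\xi)y_k,(1+\xi)y_k]$. Each task is discarded for $O(1)$ values of $s$. The algorithm tries all values, and we fix one that discards weight $O(\xi)$ from $S^*$. Let $C'$ be the remaining part of $C$, and let $A'$ be the set of remaining cheap tasks. Both have weight $1\pm O(\xi)$.

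Let $k_j$ be the least $k$ with $\tau_j\le\xi y_k$, and let $T'$ be the set of remaining tasks of $T$ with $k_j\le\ell(j)$. Any set of tasks of $T'$ with $k_j\le k$ fits in gutter $k$. For $j\in A'$ we have $k_j\le\mathrm{lev}(\omega(j))\le\ell(j)$. Thus $A'\subseteq T'$ and $w(T'\setminus A')=O(\xi)$.

A *floor* $(a,\beta)$ is a remaining tight task $a$ placed feasibly at height $y_\beta$. Since $d_a\ge y_{\ell(a)}$, it *blocks* the gutters $k$ with $\beta<k\le\ell(a)$ over $I_a$, and it meets no other gutter. We identify $a\in C'$ with the floor $(a,\beta(a))$, where $\beta(a)=\mathrm{lev}(h(a))$.

Let $\Lambda$ be a random set of levels that contains each level with probability $p$, pairwise independently. Call $a\in C'$ *kept* if $\ell(a)\in\Lambda$ and $\beta(a)\notin\Lambda$. This has probability $p(1-p)$. The definitions give the following, where "above" and "below" refer to $S^*$.

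**Observation 15**

- (a) *If $a,z\in C'$ overlap and $a$ is below $z$, then $\ell(a)\le\beta(z)$. The inequality is strict if both are kept. In particular, kept floors are disjoint.*
- (b) *Let $a\in C'$ overlap $j\in A'$. If $a$ is above $j$, then $\beta(a)\ge\mathrm{lev}(\omega(j))\ge k_j$. If $a$ is below $j$, then $\ell(a)\le\mathrm{lev}(\omega(j))\le\ell(j)$.*

Let $A_1$ be the set of $j\in A'$ that lie above an overlapping $a\in C'$ with $\ell(a)=\ell(j)$. For these tasks, $h(j)\ge y_{\ell(j)}$. We give one algorithm for light $A_1$ and another for heavy $A_1$.

### 7.3 Packing Tasks in Gutters

**Lemma 16** *In polynomial time one can compute a packing whose weight is at least $1+p(1-w(A_1))-7p^2-O(\xi)$, for every $p\in(0,1)$.*

*Proof* Given disjoint floors, call $j\in T'$ *sheltered* if some gutter $k\in[k_j,\ell(j)]$ is unblocked over $I_j$. All sheltered tasks can be packed together with the floors. We choose the floors using Lemma 12.

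The grid has one column per edge. For each level $k\ge0$ it has three rows $P_k,G_k,F_k$, in this order from the bottom. There are two kinds of objects.

- A *floor object* $(a,\beta,X)$ consists of a floor and an interval $X\supseteq I_a$. Its *body* occupies $I_a$ in all rows from $P_{\beta+1}$ to $F_{\ell(a)}$. Its *porch* occupies $X$ in row $P_{\ell(a)+1}$. Its weight is $w_a$ minus a *penalty*. The penalty is the weight of the tasks $j\in T'$ that overlap $a$ and satisfy $\beta<k_j\le\ell(a)<\ell(j)$ and $I_j\not\subseteq X$.
- A *gutter object* occupies an interval $X$ in row $G_k$ and *names* at most two tight tasks. It earns the weight of each $j\in T'$ with $k_j=k$ and $I_j\subseteq X$ that overlaps no named $a$ with $\ell(a)\ge\ell(j)$.

Two floor objects conflict if the body of one meets the other object. Two gutter objects conflict if they meet. A gutter object conflicts with every floor object it meets whose task it does not name.

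In a conflict-free family the floors are disjoint, and each task is earned at most once. Suppose that $j$ is earned but not sheltered. Some chosen $a$ blocks gutter $k_j$ over $I_j$. It must be named, so $\ell(a)<\ell(j)$. Gutter $\ell(a)+1$ is unblocked along the porch of $a$, so this porch does not contain $I_j$. Hence $j$ is in the penalty of $a$. The family therefore yields a packing of at least its weight.

*An open family.* Take the kept floors, and fix a bottleneck edge of each. Extend each porch from $I_a$ in both directions, for as long as the edges have level above $\ell(a)$ and no kept floor blocks gutter $\ell(a)+1$ there.

For each $k$, remove from the path the edges of level below $k$ and the fixed bottleneck edges of the kept floors that block gutter $k$. Each remaining maximal interval becomes a gutter object. It names the floors blocking gutter $k$ that meet it, of which there are at most two. By Observation 15(a), this family is conflict-free.

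A porch cannot pass the bottleneck edge of another floor with the same $\ell$. So each cell lies in at most three objects. From any cell, move to a row $F_k$ and follow it to the first body or out of the grid. Continue inside the body to its fixed bottleneck edge, and go up, meeting no further object. Thus the family is $O(1)$-open.

*Its expected weight.* A task $j\in A'$ is earned unless an overlapping kept $a$ with $\ell(a)\ge\ell(j)$ blocks gutter $k_j$. By Observation 15(b), this requires $j\in A_1$ and $\ell(j)\in\Lambda$.

If $j$ is in the penalty of $a$, then $a$ blocks gutter $k_j$ and uses an end edge of $I_j$. At most two tasks of $C'$ do so. Hence $T'\setminus A'$ contributes $O(\xi)$ to the penalties.

Now let $j\in A'$ be in the penalty of $a$. Then $a$ is below $j$, and some kept $z$ blocks gutter $\ell(a)+1$ over $I_j$. Since $\ell(a)\in\Lambda$ and $\beta(z)\notin\Lambda$, we have $\beta(z)<\ell(a)$. By Observation 15(b), $z$ is also below $j$. So either $\ell(z)=\ell(j)$, or $z$ uses an end edge of $I_j$. Given $j$ and $a$, this leaves at most three values for $\ell(z)$, all different from $\ell(a)$. The expected penalty caused by $j$ is thus at most $6p^2w_j$.

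Altogether the expected weight is at least

$$p(1-p)w(C')+w(A')-p\,w(A_1)-6p^2w(A')-O(\xi).\qquad\square$$

### 7.4 Packing Above an Unknown Floor

Suppose that a finite set $\mathcal Y$ of positive heights is given, and that each task has a *release height* $r_j\in\mathcal Y\cup\{\infty\}$. A packing with heights $h'$ is *supported* if some function $\varphi$ from the edges to $\mathcal Y\cup\{0\}$ satisfies

$$r_j\le f(j):=\max_{e\in I_j}\varphi(e)\le h'(j)$$

for all its tasks.

**Lemma 17** *In time polynomial in the input and $|\mathcal Y|$, one can compute a packing that respects the release heights and has at least $1/150$ of the weight of every supported packing.*

*Proof* For each interval $X$, let $y=\min_{e\in X}c_e$. Compute the best of the following packings of tasks inside $X$.

1. For each $e\in X$, apply Lemma 1(e) to the tasks using $e$, with windows $[r_j,b(j)]$.
2. Apply Lemma 1(a) above the line $y$ to the tasks with $r_j\le y$.
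3. Consider the tasks with $y-r_j\ge4d_j$. For each $i$, apply Lemma 1(a) in the strip $[y-2^{i+1},y-2^i]$ to those with $2^{i+1}\le y-r_j<2^{i+2}$. Unite the results.
4. Consider the tasks with $y-r_j<4d_j$. Apply Lemma 12, with $\kappa=3$, to their rectangles at all heights in $\mathcal Y\cap[r_j,y-d_j]$. Each task is chosen at most four times, and we keep one copy.

Then choose disjoint intervals of maximum total value by dynamic programming.

Fix a supported packing. We may assume $\varphi(e)\le c_e$, since it uses no other edges. Cut the path greedily, from the left, into maximal *pieces* on which $\max\varphi\le\min c$. The interval of each packed task satisfies this inequality, so it meets at most two pieces. We divide the packed tasks into six classes.

The tasks crossing even-numbered piece boundaries form one class, and those crossing odd-numbered boundaries form another. In each class the relevant pairs of pieces are disjoint, so option 1 recovers a third of the weight.

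Every other task lies within a piece, and $r_j\le y$ for that piece. Tasks that cross the line $y$ of their piece do not overlap, so option 1 recovers a third of their weight. Option 2 recovers a tenth of the weight of those above the line. Among those below the line, option 3 recovers $1/80$ of the weight of the tasks it considers, by Observation 5.

The last class is below the line and has $y-f(j)<4d_j$. Turned upside down, it is a packing of $\frac14$-large tasks for the capacities $y-\varphi(e)$. By Lemma 2, an eighth of its weight can be packed at the heights $f(j)$. This family is 3-open: go down to the first rectangle, sideways to an edge with $\varphi(e)=f(j)$, and down again. So option 4 recovers $1/32$.

Finally, $3+3+3+10+80+32<150$. □

Let $\mathcal Y_k$ be the set of tops of all possible floors $(a,\beta)$ with $\ell(a)=k$. It has polynomial size, and its elements are at least $y_k$. For $j\in A_1$, let $f(j)\in\mathcal Y_{\ell(j)}$ be the highest top of a floor $(a,\beta(a))$ such that $a\in C'$ overlaps $j$ and $\ell(a)=\ell(j)$. All these tasks $a$ lie below $j$, so $f(j)\le h(j)$.

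**Lemma 18** *In polynomial time one can compute a list of packings of tasks of $T'$, each placing its tasks $j$ at height at least $y_{\ell(j)}$. If $w(A_1)\ge\frac34$, then in one of them the tasks $j\in A_1$ placed at height at least $f(j)$ weigh at least $1/5000$.*

*Proof* Put $q=2400$, $N=\max_k|\mathcal Y_k|$ and $R=q(N+1)$. Each $j\in T'$ has a counter $x_j$, initially 1. We perform $R$ rounds.

In a round, let $r_j$ be the $\lceil x_j/q\rceil$-th smallest element of $\mathcal Y_{\ell(j)}$, or $\infty$ if there is none. For each $k$, apply Lemma 17 to the tasks with $\ell(j)=k$. The results lie in different levels, and their union is the packing of this round. Increase the counters of the packed tasks by $q$. Decrease the other counters by 1, but not below 1.

Counters never exceed $R$, so each task is packed in at most $2R/q$ rounds. The average weight of a round's packing is therefore at most $4/q$.

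In every round and level, the tasks of $A_1$ with $r_j\le f(j)$ form a supported packing. The function $\varphi$ is given by the tops of the floors of $C'$ at that level. So the average weight of these tasks is at most $150\cdot4/q=\frac14$. Consequently, the tasks of $A_1$ with $r_j>f(j)$ have average weight at least $\frac12$.

Fix $j\in A_1$, and let $f(j)$ be the $i$th smallest element of $\mathcal Y_{\ell(j)}$. Call a round *good* for $j$ if $j$ is packed and $r_j\ge f(j)$. The quantity $\max(0,x_j-qi)$ starts at 0. It grows only in good rounds, and by at most $q$. Every round with $r_j>f(j)$ is good or decreases this quantity by 1. So the number of such rounds is at most $q+1$ times the number of good rounds.

Summing over $j$, some round is good for tasks of total weight at least $1/(2(q+1))\ge1/5000$. □

### 7.5 Choosing the Floor

**Lemma 19** *Let $p$ be a constant power of $\frac12$. If $w(A_1)\ge\frac34$, one can compute in polynomial time a packing of weight at least $p(1-p)+(1-p)w(A_1)+p/5000-O(\xi)$.*

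*Proof* Try every packing $\Pi$ from Lemma 18, and every $\Lambda$ from a pairwise independent sample space of polynomial size. Apply Lemma 12 to the following rectangles.

- Each floor $(a,\beta)$ with $\ell(a)\in\Lambda$ and $\beta\notin\Lambda$, with weight $w_a$.
- For each $k\notin\Lambda$ and each interval $X$, a *box* occupying gutter $k$ over $X$. It earns the weight of the tasks $j\in T'$ with $\ell(j)=k$ and $I_j\subseteq X$.
- For each $j\in\Pi$ with $\ell(j)\in\Lambda$, a *sliver* of weight $w_j$ along the bottom side of its rectangle in $\Pi$.

We include all gutter boundaries and bottleneck values as row boundaries. The thickness of a sliver is a third of the least distance between distinct coordinates. Each sliver or box is then one row thick, and it is adjacent to a row with no slivers or boxes.

No floor has its bottom in a level of $\Lambda$. So a floor that intersects a rectangle of $\Pi$ at such a level also intersects its sliver. Rectangles of $\Pi$ avoid all gutters. Hence every disjoint family yields a packing of the same weight.

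Now let $\Pi$ be the packing promised by Lemma 18, and consider the following family.

1. Take all kept floors.
2. For each $k\notin\Lambda$, consider the maximal intervals of edges of level at least $k$ on which no kept floor blocks gutter $k$. Take a box on each such interval that contains an edge of level exactly $k$.
3. Take the slivers of all $j\in A_1$ with $\ell(j)\in\Lambda$ that $\Pi$ places at height at least $f(j)$.

Let a kept floor $a$ overlap $j\in A_1$, and put $k=\ell(j)$. If $a$ is above $j$ in $S^*$, then $\beta(a)\ge k$, with strict inequality when $k\in\Lambda$. If $a$ is below $j$, then its top is at most $f(j)$, and $\ell(a)<k$ when $k\notin\Lambda$. So the family is disjoint, and it earns every $j\in A_1$ with $\ell(j)\notin\Lambda$. Its expected weight is as claimed.

It remains to show that the family is $O(1)$-open. From any cell, step to a row without slivers or boxes. Follow this row until we leave the grid or reach a floor. From a floor, go down. If we meet no further object, we are done.

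If the next object is a box of gutter $k$, follow it to an edge of level $k$ and go up. Nothing lies there, because $k\notin\Lambda$.

Otherwise the next object is a sliver or floor of a task $i$ with $\ell(i)=k\in\Lambda$. Stop earlier, in the row just below gutter $k+1$. Follow that row over $I_i$ to a bottleneck edge of $i$, and go up. A floor meeting that row would span all of level $k$, and would intersect the object of $i$. So this part of the walk meets no object. □

*Proof of Theorem 3* If $w(A_1)\le1-2^{-28}$, Lemma 16 with $p=2^{-32}$ gives weight at least $1+2^{-61}-O(\xi)$. Otherwise, Lemma 19 with $p=2^{-14}$ gives weight at least $1+2^{-28}-O(\xi)$. Fix $\xi$ so that both bounds exceed $1+\xi$. This determines $\lambda$, as well as the constant $\gamma\le\xi$ of Lemma 14. Take $\nu=\gamma$. □

## 8 Conclusion

SAP with arbitrary capacities can be approximated in polynomial time within a constant smaller than 2. Our argument passes through a long chain of dependent constants, so the gain is far too small to matter numerically. A substantially better ratio, such as $3/2+\varepsilon$ for arbitrary capacities, would need a more direct way to combine tight tasks with the tasks around them.

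## Appendix: Packing with Additive Capacity Violation

We prove Lemma 6. The first step is a variant of the boxing technique of Buchsbaum et al. [7].

**Lemma 20** *Let $\zeta>0$ be small. A set of load at most 2 with demands at most $\zeta^2$ can be partitioned into boxes as follows. Each box has an interval containing its tasks, and its tasks have load at most $\zeta$. On every edge, $\zeta$ times the number of boxes is at most the load of the set plus $O(\zeta^{1/4})$.*

*Proof* Put $r=\zeta^{1/4}$. We process intervals recursively, starting with the whole path. For an interval $I$, we choose an edge $e\in I$, handle the *clique* of tasks inside $I$ that use $e$, and recurse on the two sides of $e$.

The *fringe* of the clique consists of its earliest-starting tasks until their demand reaches $r$, and its latest-ending tasks until their demand reaches $r$. It has demand at most $3r$.

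Sort the other tasks by right end, and cut them greedily into blocks of demand at most $\sqrt\zeta$. Sort each block by left end, and cut it greedily into boxes of demand at most $\zeta$. The interval of a box is the union of its tasks' intervals.

Fix an edge $e'$. All but $O(1/\sqrt\zeta)$ of this clique's boxes over $e'$ have demand above $\zeta-\zeta^2$ and consist only of tasks using $e'$. The exceptions are the last box of each block, together with either one more box per block or the boxes of a single block. A clique with a box over $e'$ has load at least $r$ there, so there are at most $2/r$ such cliques. The total excess is $O(\sqrt\zeta/r)$.

Fringe tasks go into *spare* boxes opened at $I$ or at an ancestor of $I$. A task may enter a spare box if its demand, plus that of the box's tasks meeting $I$, is at most $\zeta$. If no box accepts it, we open a new one with interval $I$.

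An earlier fringe task that meets $I$ without containing it has exactly one end edge in $I$. We choose $e$ as a median of these end edges, weighted by demand, or arbitrarily if there are none. Their total demand $W$ is then at most $W/2+3r$ in each subinterval, so always $W\le6r$.

When a spare box is opened at $I$, every other available spare box holds demand above $\zeta-\zeta^2$ that meets $I$. All but $9r$ of this demand belongs to tasks containing $I$. Apply this to the last spare box opened over a given edge. The spare boxes have excess $O(r)$ there. □

The next lemma is in the spirit of the profile rounding in [2].

**Lemma 21** *Fix constants $H,\theta>0$. A set $P$ of load at most $H$ can be partitioned in polynomial time into atoms with three properties. The tasks of each atom share an edge. Each edge is used by $O(1+\log m)$ atoms. For any disjoint $A_1,\dots,A_R\subseteq P$, there are disjoint unions of atoms $A'_1,\dots,A'_R$ of at least the same total weight, such that the load of $A'_i$ exceeds that of $A_i$ by at most $\theta$ on every edge.*

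*Proof* Put $D=\lfloor\log m\rfloor+1$, $q=\lceil16H/\theta\rceil$ and $u=\theta/(16(q+1)D)$. Also put $N=2(q+1)(H/(qu)+D)=O(D)$ and $v=\theta/(8N)\le u$.

Tasks with demand above $v$ are singleton atoms, and $O(D)$ of them use any edge. Bisect the path recursively at middle edges, and assign each other task to the first middle edge it uses. This gives cliques, at most $D$ of which use any edge.

Within a clique, let $L(j)$ be the demand preceding $j$ in the order of increasing left ends. Let $R(j)$ be the demand preceding it in the order of decreasing right ends. We treat the tasks with $R(j)\le L(j)$; the others are symmetric. Group them into blocks by $\lfloor R(j)/(qu)\rfloor$. Cut each block, in order of left ends, into at most $q+1$ *bundles* of demand at most $2u$.

Let the clique have load $x$ on an edge $e$. Each of these tasks that uses $e$ has $R(j)<x$. So at most $x/(qu)+1$ blocks use $e$. Say that $e$ *splits* a bundle if some but not all of its tasks use $e$. If $e$ is to the right of the middle edge, it splits bundles of only one block. If it is to the left, it splits at most one bundle per block. Summing over all cliques, at most $N$ bundles use $e$, and those it splits have total demand at most $4H/q+4u(q+1)D\le\theta/2$.

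Sort each bundle by decreasing $w_j/d_j$, and cut it into $O(u/v)=O(1)$ consecutive atoms of demand at most $2v$. For $i=1,\dots,R$, give $A_i'$ the next atoms until it has as much demand from this bundle as $A_i$ has, or the bundle is exhausted. Singleton atoms keep their assignment. Since we take the densest tasks first, no weight is lost. The load on an edge grows by at most $\theta/2+2vN\le\theta$. □

*Proof of Lemma 6* It suffices to lose $O(\varepsilon)$ in both guarantees. Assume that $1/\varepsilon\ge4$ is an integer.

*Rows.* Given $\delta\le\varepsilon$, put $R=\lceil1/(\varepsilon\delta)\rceil$ and scale so that $U=R$. Choose $\zeta$ so that the error in Lemma 20 is at most $\varepsilon$. Choose $\mu\le\zeta^2$ small enough for the uses of Lemma 1(c,d) below. A task is *big* if $d_j>\delta U$, and *tiny* if $d_j\le\mu$.

Starting from $\delta=\varepsilon$ and repeatedly replacing $\delta$ by $\mu/R$, we obtain $1/\varepsilon$ disjoint ranges of intermediate demands. One of them carries at most an $\varepsilon$ fraction of the optimum. We try all of them and ignore the intermediate tasks.

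Row $r$ is the height range $[r-1,r]$, for $r=1,\dots,R$. In a *row solution*, each chosen big task takes $\lfloor d_j\rfloor-1$ consecutive rows over $I_j$. It takes only cells $(e,r)$ with $r-1<c_e$, and no cell is taken twice. A cell is *closed* if it is taken or $r-1\ge c_e$. Each chosen tiny task is assigned to one row. The *error* is at most $x$ if the tiny load is at most $x$ in closed cells and at most $1+x$ in the others.

The optimum gives a row solution with error $\varepsilon$. Big tasks take rows that they cover completely, and each tiny task goes to the row containing its bottom.

*Candidates.* Put $N=\lceil3R/\zeta\rceil$ and $K=N/\varepsilon$. For each interval $I$, use Lemma 1(d) to compute disjoint sets $Q_1(I),\dots,Q_K(I)$ in turn. Each has at least $1-\varepsilon$ times the weight of the heaviest set of load at most $\zeta$ among the remaining tiny tasks inside $I$. Let $P(I)$ be their union. The idea of choosing among several disjoint candidate sets follows [12].

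Let $A^0$ be the set of tiny tasks in the row solution. In round $i$, apply Lemma 20 to the part of $A^i$ in each row. This gives at most $N$ boxes over any edge. Obtain $A^{i+1}$ by removing from $A^i$ the sets $P(I)$, for all box intervals $I$ of this round. For some $i<1/\varepsilon$ we have $w(A^i\setminus A^{i+1})\le\varepsilon w(A^0)$. Call the box intervals of rounds $0,\dots,i$ *anchors*. At most $K$ anchors contain any edge.

Keep $A^0\setminus A^i$ in its rows. Replace the content of each box of round $i$ by a uniformly random $Q_t(I)$, independently. Then delete the tasks that now occur more than once.

Each $Q_t(I)$ has at least $1-\varepsilon$ times the weight of the box's tasks in $A^{i+1}$, since those were always available. Each occurrence of a task survives with probability at least $1-N/K=1-\varepsilon$. So some outcome retains weight $(1-\varepsilon)^3w(A^0)$. It has error $2\varepsilon$, and all its tiny tasks lie in the sets $P(I)$ of anchors.

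Order the anchors by left end, breaking ties by right end. Let $P'(I)$ be $P(I)$ minus the sets $P(I')$ of all earlier anchors. It depends only on $I$ and the earlier anchors containing the first edge of $I$. Apply Lemma 21 to each $P'(I)$, with $H=K\zeta$ and $\theta=\varepsilon/K$. We obtain a row solution with error $3\varepsilon$ that assigns whole atoms and loses no further weight.

*The dynamic program.* We find the best solution of this form from left to right. The state at an edge $e$ records

- the big tasks using $e$, with their rows;
- the at most $K$ anchors containing $e$, each with the list of earlier anchors containing its first edge; and
- a row, or rejection, for each atom using $e$.

The state determines the loads on $e$, which we check. Consecutive states must agree on the items they share. An anchor's list is verified at its first edge, and each task or atom is credited at its first edge. There are $(n+m)^{O(1)}(R+1)^{O(\log m)}$ states, which is polynomial.

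*From rows to a packing.* In one row, the tiny tasks that use some closed cell have load at most $6\varepsilon$. Indeed, each such task through an edge also uses the nearest closed cell on one side of that edge. By Lemma 1(c), these tasks from all rows fit in a new bottom strip of height $18\varepsilon R$.

Above this strip, stack the rows, each stretched to height $1+4\varepsilon$. The other tiny tasks fit in their rows by Lemma 1(c). A big task has $d_j\ge1/\varepsilon$, so $(\lfloor d_j\rfloor-1)(1+4\varepsilon)\ge d_j$, and it also fits in its rows. Every top over an edge $e$ is at most $c_e+1+22\varepsilon R\le c_e+23\varepsilon U$. □
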